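\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator*{\avg}{avg}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}
\theoremstyle{definition}
\newtheorem{dfn}{Definition}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}

\begin{document}

\begin{center}
\textbf{MINIMAX ESTIMATION WITH A LAG FOR LINEAR DIFFERENCE DESCRIPTOR SYSTEMS:\\
AN EXACT LAW FOR ELLIPSOIDS AND A SUPERPOLYNOMIAL LOWER BOUND FOR OTHER $\ell_p$ BALLS}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\textbf{Abstract.} We ask how much a recursive minimax estimate can gain from later observations. The descriptor system is time-varying and carries at most $r$ numbers from one step to the next. At each step a normalized linear function of its measured output is estimated. The loss of lag $d$ is the guaranteed squared error after $d$ further steps minus the one for the whole record, averaged over time. For uncertainty in an ellipsoid, the supremum of this loss over all systems is exactly $\min\{1,r/(d+1)\}$, so the lag $\lceil r/\varepsilon\rceil-1$ always gives loss at most $\varepsilon$. For uncertainty in an $\ell_p$ ball with $1<p<\infty$, $p\ne2$, a lag that serves all systems still exists, but it is not polynomial in $r$ and $1/\varepsilon$: it is at least $r^{c_p\ln(1/\varepsilon)}$ when $\varepsilon$ is small and $r\ge\ln^2(1/\varepsilon)$. For $p=1,\infty$ and $\varepsilon<3/4$ there is no such lag, even for $r=1$.

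\section*{Introduction.}

Let $x_0,\dots,x_N\in\R^n$ solve the descriptor equation
\begin{equation}\label{eq:sys}
F_kx_k-C_{k-1}x_{k-1}=B_{k-1}f_{k-1},\qquad k=\overline{0,N},
\end{equation}
with $m\times n$ matrices $F_k,C_k$. We put $C_{-1}=C_N=0$, so the equation with $k=0$ is the initial condition. The numbers $(\ell_k,x_k)$ are to be estimated\footnote{A prime on a matrix denotes transposition, $E$ is the identity matrix, and $1/p+1/p'=1$. The norm $\|\cdot\|_p$ is taken over all scalar components.} under three hypotheses.

\medskip\noindent\textbf{H1}\quad\emph{The observations are}
\begin{equation}\label{eq:obs}
y_k=H_kx_k+g_k\in\R^q,\qquad k=\overline{0,N}.
\end{equation}
\textbf{H2}\quad\emph{The sequence $\xi$ with terms $\xi_k=(f_{k-1},g_k)$ is unknown and satisfies $\|\xi\|_p\le1$, where $1\le p\le\infty$ is fixed.}

\smallskip\noindent\textbf{H3}\quad\emph{For all $k$ we have $\rank C_k\le r$ and $\ell_k=H_k'u_k$ with $\|u_k\|_{p'}\le1$. Here $r\ge1$ is an integer.}

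\medskip
For $p=2$, hypothesis H2 is the ellipsoid of Zhuk~\cite{zhuk06}, with the weights absorbed into $B_k$, $H_k$ and $y_k$. The first part of H3 always holds with $r=n$. The second part fixes the unit of error: the crude estimate $(u_k,y_k)$ errs by at most one. If $H_k$ has full column rank, every linear function of $x_k$ is a multiple of a function allowed by H3. Stability, observability and regularity are not assumed.

Two estimates are constructed in~\cite{zhuk06}. Theorem~1 there uses the whole record and solves a boundary value problem. Theorem~2 there is recursive and uses only the data up to the current instant; its rank condition was removed in~\cite{zhuk10}. Between the two lie the estimates that wait $d$ steps.

\begin{dfn}
The \emph{a-posteriori set at time $T$} consists of all $(x_0,\dots,x_T)$ that satisfy \eqref{eq:sys}--\eqref{eq:obs} up to the index $T$ for some $(\xi_0,\dots,\xi_T)$ of norm at most one. For $k\le T$ the values of $(\ell_k,x_k)$ on this set fill an interval. Its midpoint $\hat\ell(k|T)$ is the \emph{minimax a-posteriori estimate}. Its largest half-length over all possible observations is the \emph{guaranteed error} $\sigma(k|T)$. For $T>N$ we put $\sigma(k|T)=\sigma(k|N)$.
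\end{dfn}

No estimator based on these data, linear or not, can guarantee an error below $\sigma(k|T)$. This error is at most one and does not increase with $T$.

\begin{dfn}
Put $\Delta(k|T)=\sigma^2(k|T)-\sigma^2(k|N)$. The \emph{mean loss of lag $d$} is
\[
\frac1{N+1}\sum_{k=0}^N\Delta(k|k+d).
\]
Its supremum over all horizons, dimensions, matrices and vectors $u_k$ allowed by H1--H3 is denoted by $\Lambda_p(r,d)$. For $0<\varepsilon<1$, the \emph{universal lag} $d_p(r,\varepsilon)$ is the least $d$ with $\Lambda_p(r,d)\le\varepsilon$, or $\infty$ if there is none.
\end{dfn}

Fixed-lag smoothing is a classical subject~\cite[Ch.~7]{am}. The known rates of approach to the full smoother are typically exponential, with constants that depend on the system through its spectrum or through observability and controllability bounds~\cite{am,vwcs,sz}. Minimax fixed-lag smoothers and adaptive choices of the lag are studied in~\cite{yz,acl}. The bounds below depend on the system only through $r$.

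The nearest estimate of this kind that we know is the Borwein--Erd\'elyi bound for a sum of exponentials at an interior point of an interval (see \cite[Lemma~12.5, Theorem~7.1]{erd}). It concerns stationary systems without disturbances and, like our Theorem~\ref{t1}, rests on a dimension count. The lower bound for $p\ne2$ starts from the fact used in Opial's example~\cite{opial}: subtracting the mean can increase an $L_p$ norm. The upper bound for $p\ne2$ combines a theorem of Lewis~\cite{lewis} with the hole-filling iteration of elliptic theory~\cite{widman}. To our knowledge the three theorems of the next section are new.

\section*{Minimax estimation with a lag.}

\begin{thm}\label{t1}
Assume H1--H3 with $p=2$. For every $T<N$,
\begin{equation}\label{eq:sum}
\sum_{k=0}^T\Delta(k|T)\le\rank C_T,
\end{equation}
and $|\hat\ell(k|T)-\hat\ell(k|N)|\le\Delta(k|T)^{1/2}$ for $k\le T$ and all possible observations. Moreover,
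\[
\Lambda_2(r,d)=\min\Bigl\{1,\frac r{d+1}\Bigr\},\qquad d_2(r,\varepsilon)=\lceil r/\varepsilon\rceil-1 .
\]
\end{thm}

So at any moment at most $r/\varepsilon$ of the estimates made so far can still be moved by more than $\sqrt\varepsilon$. For time-varying systems the average over $k$ cannot be dropped, as Example~A below shows. For stationary systems it can be dropped in the steady state.

\begin{cor}\label{c1}
Let $p=2$, and let the matrices $F,C,B,H$ and the vector $u$ be constant, with the initial condition $Fx_0=Bf_{-1}$. Then the limits $s(d)=\lim_{k\to\infty}\sigma^2(k|k+d)$ and $s(\infty)=\lim_{d\to\infty}s(d)$ exist, and
\[
s(d)-s(\infty)\le\frac{\rank C}{d+1}.
\]
For all $r$ and $d$ there is such a system with $\rank C=r$ and $s(d)-s(\infty)\ge r/(e(d+r))$.
\end{cor}

In the numerical example of~\cite{zhuk06}, $H$ has full column rank and $\rank C=2$. The bound is then $2/(d+1)$ for every normalized function of the state.

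The next theorem is the main result. It shows that no law of this form survives when the ellipsoid is replaced by another $\ell_p$ ball, however close $p$ is to $2$.

\begin{thm}\label{t2}
Let $1<p<\infty$, $p\ne2$. There is $\gamma=\gamma(p)\in(0,1/e)$ with the following property. For all integers $b\ge2$ and $S\ge1$ there is a time-varying system satisfying H1--H3, with
\[
r=(b-1)S,\qquad n=m=r+1,\qquad q\le9r+2,\qquad N=b^S-1,
\]
whose mean loss exceeds $\gamma^S$ for every lag $d\le b^S/2-1$. Consequently:
\begin{enumerate}
\item[(i)] no inequality $\Lambda_p(r,d)\le C r^Ad^{-\delta}$ with constants $C,A$ and $\delta>0$ holds for all $r,d\ge1$;
\item[(ii)] if $\varepsilon\le\gamma^4$ and $r\ge\ln^2(1/\varepsilon)$, then
\[
d_p(r,\varepsilon)\ge r^{\,c_p\ln(1/\varepsilon)},\qquad c_p=\frac1{8\ln(1/\gamma)} .
\]
\end{enumerate}
\end{thm}

The universal lag is nevertheless finite, except at the two extreme values of $p$.

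\begin{thm}\label{t3}
For $1<p<\infty$ there is a constant $C_p$ such that, for all $r\ge1$ and $0<\varepsilon<1$,
\[
d_p(r,\varepsilon)\le\exp\bigl(C_p\,r^{|p-2|/2}\ln^2(2r/\varepsilon)\bigr).
\]
On the other hand, $\Lambda_1(1,d)\ge3/4$ and $\Lambda_\infty(1,d)=1$ for every $d$.
\end{thm}

The lower bounds in Theorems \ref{t1}--\ref{t3} hold already for systems with $B_k=E$ and invertible $F_k$. These satisfy the matrix conditions of \cite[Theorem~2]{zhuk06}.

For $p\ne2$ the bounds of Theorems~\ref{t2} and~\ref{t3} do not match. We do not know whether $d_p(r,\varepsilon)$ is polynomial in $r$ for each fixed $\varepsilon$; by~(ii), the degree would have to tend to infinity as $\varepsilon\to0$. We also do not know whether Theorem~\ref{t2} holds for stationary systems.

\section*{Examples.}

The examples for the three theorems have a common form. A \emph{scheme with $r$ registers} has real inputs $v_0,\dots,v_N$ and register vectors $s_k\in\R^r$. Here $s_{-1}=0$, and $s_k$ depends linearly on $(s_{k-1},v_k)$. At the instant $k$, finitely many linear functions of $(s_{k-1},v_k)$ are read out. Each readout is declared \emph{noisy} or \emph{exact}, and the first noisy readout is always $v_k$.

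Let $\sigma_0(k|T)$ be the maximum of $v_k$ under two conditions: the noisy readouts up to time $T$ have $p$-norm at most one, and the exact readouts up to time $T$ vanish. The mean loss of a scheme is defined with $\sigma_0$ in place of $\sigma$.

Given $M>0$, a scheme defines a system with $x_k=(s_{k-1},v_k)\in\R^{r+1}$ and
\begin{equation}\label{eq:real}
F_k=E,\qquad C_kx_k=(s_k,0)\quad(0\le k<N),\qquad B_kf=(0,Mf^{(1)}),
\end{equation}
where $f^{(1)}$ is the first component of $f\in\R^{r+1}$. The vector $H_kx_k$ lists the noisy readouts and then the exact readouts multiplied by $M$, padded with zeros if needed. The vector $u_k$ is the first unit vector. Hypothesis H3 holds, and Lemma~\ref{l2} below shows that $\sigma\to\sigma_0$ as $M\to\infty$.

\medskip\noindent\textbf{A. Delayed disclosure.} Let $r\le d+1$. If $i=k\bmod(d+1)$ is less than $r$, the input $v_k$ is written into register $i$. At time $k+d+1$ it is read out exactly and overwritten. For these $k$ we have $\sigma_0(k|k+d)=1$, and $\sigma_0(k|N)=0$ when $k+d<N$. The mean loss tends to $r/(d+1)$ as $N\to\infty$.

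\medskip\noindent\textbf{B. The extreme exponents.} For $p=1$, one register accumulates the inputs, and $v_0+\dots+v_N$ is read out exactly at time $N\ge1$. Then $\sigma_0(k|T)=1$ for $T<N$, and $\sigma_0(k|N)=1/2$.

For $p=\infty$, the register keeps the last input. The differences $v_k-v_{k-1}$, $k\ge1$, are read out exactly, and so is $v_N$ at time $N$. Then $\sigma_0(k|T)=1$ for $T<N$, and $\sigma_0(k|N)=0$.

For fixed $d$ and $N\to\infty$ the two mean losses tend to $3/4$ and $1$.

\medskip\noindent\textbf{C. A tree of skewed measurements.} Let $1<p<\infty$, $p\ne2$ and $N=b^S-1$. For $s=\overline{0,S}$, cut $\{0,\dots,N\}$ into consecutive \emph{blocks of level $s$}, each of length $b^s$. A block $I$ of level $s\ge1$ has $b$ children $I^1,\dots,I^b$. Write $v(I)=\sum_{k\in I}v_k$.

Lemma~\ref{l3} below provides a number $\eta=\eta(p)\in(0,1/2]$ and functions $\chi_1,\dots,\chi_b$ on a set $\Omega$ with $|\Omega|\le9(b-1)$. Put $\rho=\eta/4$. At the last instant of each block $I$ of level $s\ge1$, the scheme makes the noisy readouts
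\[
\Bigl(\frac{\rho^s}{|\Omega|}\Bigr)^{1/p}\sum_{i=1}^b\chi_i(\omega)\,v(I^i),\qquad\omega\in\Omega .
\]
The only exact readout is $v_0+\dots+v_N$, at time $N$.

After an instant $k<N$ the registers hold the sums $v(I)$ over the maximal blocks contained in $\{0,\dots,k\}$. There are at most $b-1$ such blocks on each of the levels $0,\dots,S-1$, so $r=(b-1)S$ registers suffice. Every sum needed at time $k$, for a readout or for the update, is a sum of old registers and possibly $v_k$. At most $2+S|\Omega|\le9r+2$ readouts occur at one instant.

\section*{Proofs.}

A \emph{null solution} on an interval $I=\{i,\dots,j\}$ is a collection $x_{i-1},\dots,x_j$, $\xi_i,\dots,\xi_j$ that satisfies \eqref{eq:sys}--\eqref{eq:obs} for $k\in I$ with $y_k=0$. We denote it by $\xi$. We write $\|\xi\|=\|\xi\|_p$, and $\|\xi\|_J$ for the norm of its part on $J\subset I$. Put
\[
\lambda_k(\xi)=-(u_k,g_k),\qquad\text{so that}\quad|\lambda_k(\xi)|\le\|\xi_k\|_p .
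\]
On a null solution, $\lambda_k(\xi)=(\ell_k,x_k)$.

The \emph{boundary value} of a null solution is the pair $(C_{i-1}x_{i-1},C_jx_j)$. It lies in a space of dimension at most $2r$. If it vanishes, then setting $x_k=0$ and $\xi_k=0$ outside $I$ gives a null solution on any larger interval.

Let $V_T$ be the space of the sequences $(\xi_0,\dots,\xi_T)$ that come from null solutions on $\{0,\dots,T\}$. The four lemmas that we use are proved at the end.

\begin{lem}\label{l1}
$\sigma(k|T)=\max\{\lambda_k(\xi):\xi\in V_T,\ \|\xi\|\le1\}$.
\end{lem}

\begin{lem}\label{l2}
For the system \eqref{eq:real}, $\sigma(k|T)\to\sigma_0(k|T)$ as $M\to\infty$. The numbers $\sigma_0(k|T)$ can also be approximated simultaneously, to any accuracy, by systems with the same dimensions and the same $r$ that have $B_k=E$ and invertible $F_k$.
\end{lem}

\begin{proof}[Proof of Theorem~\ref{t1}.]
Write $\lambda_k(\xi)=(e_k,\xi)$. The vectors $e_k$ are mutually orthogonal and have length at most one.

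Let $Z_T\subset V_T$ consist of the sequences that come from null solutions with $C_Tx_T=0$. Its codimension in $V_T$ is at most $\rank C_T$, and its elements extend by zero to elements of $V_N$. Let $\Pi$ and $\Pi^0$ be the orthogonal projectors onto $V_T$ and $Z_T$. By Lemma~\ref{l1}, $\sigma(k|T)=|\Pi e_k|$ and $\sigma(k|N)\ge|\Pi^0e_k|$. Hence
\[
\sum_{k=0}^T\Delta(k|T)\le\sum_{k=0}^T((\Pi-\Pi^0)e_k,e_k)\le\operatorname{tr}(\Pi-\Pi^0)\le\rank C_T .
\]

To compare the estimates, enlarge $V_T$ by allowing arbitrary $\xi_{T+1},\dots,\xi_N$, and let $\Pi_T$ be the projector onto the enlarged space. This space contains $V_N$, so $\Pi_T-\Pi_N$ is an orthogonal projector and $|(\Pi_T-\Pi_N)e_k|^2=\Delta(k|T)$.

Let $\xi^*$ be the true uncertainty. The uncertainties compatible with the data up to time $T$ form a ball in $\xi^*+V_T$ with centre $\xi^*-\Pi_T\xi^*$. Since $(\ell_k,x_k)=(u_k,y_k)+\lambda_k(\xi)$, the estimate $\hat\ell(k|T)$ equals the true value minus $(\Pi_Te_k,\xi^*)$. Therefore
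\[
|\hat\ell(k|T)-\hat\ell(k|N)|=|((\Pi_T-\Pi_N)e_k,\xi^*)|\le\Delta(k|T)^{1/2}.
\]

The numbers $\Delta(k|T)$ are nonnegative, do not increase with $T$, and vanish for $T\ge N$. So \eqref{eq:sum} gives
\[
(d+1)\sum_{k=0}^N\Delta(k|k+d)\le\sum_{k=0}^N\sum_{T=k}^{k+d}\Delta(k|T)\le\sum_{T=0}^{N-1}\sum_{k=0}^T\Delta(k|T)\le rN .
\]
Since also $\Delta\le1$, we get $\Lambda_2(r,d)\le\min\{1,r/(d+1)\}$. Example~A with $\min\{r,d+1\}$ registers and Lemma~\ref{l2} give the reverse inequality. The formula for $d_2$ follows.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{c1}.]
A null solution can be delayed by one step if it is preceded by $x_0=0$, $\xi_0=0$. Thus $\sigma(k|k+d)$ does not decrease with $k$, and $s(d)$ exists. It does not increase with $d$, so $s(\infty)$ exists too.

Apply \eqref{eq:sum} with $N=T+D$, keep the last $d+1$ terms, and let $T\to\infty$. This gives
\[
(d+1)\bigl(s(d)-s(D)\bigr)\le\sum_{j=0}^d\bigl(s(j)-s(j+D)\bigr)\le\rank C .
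\]
Letting $D\to\infty$ proves the upper bound.

For the lower bound take $a>1$, $\beta>0$ and
\[
z_k=az_{k-r}+\beta f_{k-1},\qquad y_k=z_k+g_k,\qquad z_k=0\quad(k<0),
\]
with state $(z_k,\dots,z_{k-r+1})$ and target $z_k$. Let $j=\lfloor d/r\rfloor$. The null solution in which $f_{-1}=1$ is the only nonzero disturbance shows that
\[
s(d)\ge\lim_{i\to\infty}\frac{\beta^2a^{2i}}{1+\beta^2\sum_{l=0}^{i+j}a^{2l}}=(1-a^{-2})a^{-2j}.
\]
The identity $z_k=a^{-l}z_{k+lr}-\beta\sum_{t=1}^la^{-t}f_{k+tr-1}$ gives $\sigma(k|k+lr)\le a^{-l}+\beta(a^2-1)^{-1/2}$. Hence $s(\infty)\le\beta^2/(a^2-1)$.

Let $\beta\to0$ and then $a^{-2}\to j/(j+1)$. The resulting lower bound for $s(d)-s(\infty)$ tends to
\[
\frac{j^j}{(j+1)^{j+1}}>\frac1{e(j+1)}\ge\frac r{e(d+r)},
\]
where $0^0=1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t2}.]
Let $|\cdot|_\Omega$ denote the $L_p$ norm for the uniform probability on $\Omega$. Example~C uses the following functions.

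\begin{lem}\label{l3}
Let $1<p<\infty$, $p\ne2$. There is $\eta=\eta(p)\in(0,1/2]$ with the following property. For every $b\ge2$ there are a set $\Omega$ with $|\Omega|\le9(b-1)$ and functions $\chi_1,\dots,\chi_b$ on it such that $|\chi_i|_\Omega=1$ and, for every $j$ and all real $\alpha_i$,
\[
\Bigl|\sum_i\alpha_i\Bigr|\le\eta|\alpha_j|\quad\Longrightarrow\quad\Bigl|\sum_i\alpha_i\chi_i\Bigr|_\Omega\ge(1+\eta)|\alpha_j| .
\]
\end{lem}

The $p$-th power of the norm of all noisy readouts in Example~C is
\[
\Phi(v)=\sum_{k=0}^N|v_k|^p+\sum_{s=1}^S\rho^s\sum_{I\text{ of level }s}\Bigl|\sum_{i=1}^bv(I^i)\chi_i\Bigr|_\Omega^p .
\]
Fix $k$ and put
\[
\varphi=\min\{\Phi(v):v_k=1\},\qquad\psi=\min\{\Phi(v):v_k=1,\ v_0+\dots+v_N=0\}.
\]
Then $\sigma_0(k|T)\ge\varphi^{-1/p}$ for $k\le T<N$, and $\sigma_0(k|N)=\psi^{-1/p}$. Taking for $v$ the $k$-th unit vector gives $\varphi\le1+\sum_{s\ge1}\rho^s\le2$. We claim that
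\begin{equation}\label{eq:gap}
\psi\ge\varphi+\tfrac12\beta^S,\qquad\text{where }\beta=\rho\eta^p .
\end{equation}

Let $v$ be admissible for $\psi$. Let $I_s$ be the block of level $s$ that contains $k$, and put $A_s=v(I_s)$. Then $A_0=1$ and $A_S=0$. So there is a first level $s\ge1$ with $|A_s|\le\eta|A_{s-1}|$, and for this level $|A_{s-1}|\ge\eta^{s-1}$.

Let $\Phi_{\rm in}$ be the sum of the terms of $\Phi(v)$ that belong to blocks contained in $I_{s-1}$, including the single instants. Lemma~\ref{l3}, applied to the children of $I_s$, gives
\[
\Phi(v)\ge\Phi_{\rm in}+(1+\eta)\rho^s|A_{s-1}|^p .
\]
Now let $\tilde v$ equal $v$ on $I_{s-1}$ and zero elsewhere, so that $\tilde v_k=1$. Blocks disjoint from $I_{s-1}$ contribute nothing to $\Phi(\tilde v)$. Each of $I_s,\dots,I_S$ has just one child with a nonzero sum, and that sum is $A_{s-1}$. Since $1/(1-\rho)\le1+\eta/2$,
\[
\varphi\le\Phi(\tilde v)=\Phi_{\rm in}+|A_{s-1}|^p\sum_{l=s}^S\rho^l\le\Phi_{\rm in}+(1+\eta/2)\rho^s|A_{s-1}|^p .
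\]
Subtracting, we obtain
\[
\Phi(v)-\varphi\ge\frac\eta2\,\rho^s\eta^{p(s-1)}\ge\frac12\beta^s\ge\frac12\beta^S,
\]
which proves \eqref{eq:gap}.

On $(0,3]$ the derivative of $t^{-2/p}$ has modulus at least $2/(27p)$. Hence, whenever $k+d<N$,
\[
\sigma_0^2(k|k+d)-\sigma_0^2(k|N)\ge\varphi^{-2/p}-\bigl(\varphi+\tfrac12\beta^S\bigr)^{-2/p}\ge\frac{\beta^S}{27p}.
\]
If $d\le b^S/2-1$, at least half of all instants satisfy $k+d<N$. The mean loss of the scheme is then at least $\beta^S/(54p)$. By Lemma~\ref{l2}, the main assertion holds with $\gamma=\beta/(60p)$.

To prove (i), fix $b$ with $\gamma b^\delta>1$, and take $r=(b-1)S$ and $d=\lfloor b^S/2\rfloor-1$. For large $S$ the supposed inequality would give $\gamma^S\le C((b-1)S)^A(b^S/4)^{-\delta}$. This fails as $S\to\infty$.

To prove (ii), take $S=\lfloor\ln(1/\varepsilon)/\ln(1/\gamma)\rfloor$ and $b=\lfloor r/S\rfloor+1$. Then $4\le S\le\sqrt r$, $b>\sqrt r$, $(b-1)S\le r$ and $\gamma^S\ge\varepsilon$. Therefore
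\[
d_p(r,\varepsilon)\ge\lfloor b^S/2\rfloor\ge r^{S/4},\qquad\text{where}\quad S\ge\frac{\ln(1/\varepsilon)}{2\ln(1/\gamma)} .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t3}.]
The assertions for $p=1,\infty$ follow from Example~B and Lemma~\ref{l2}. Let $1<p<\infty$. For an integer $b\ge2$ put
\[
\kappa=\min\{1/p,1/p'\},\qquad K=(2r)^{|1/2-1/p|},\qquad h=2rKb^{-\kappa}.
\]
Let $W\subset\{0,\dots,N\}$ be an interval of length $b^S$, cut into blocks as in Example~C. Let $I_s(k)$ be the block of level $s$ that contains $k$, and let $\avg$ denote the average over $k\in W$.

\begin{lem}\label{l4}
For each $k\in W$ let $\xi^k$ be a null solution on $W$ with $\|\xi^k\|\le1$. Fix $1\le s\le S$ and put $m_s=\avg\|\xi^k\|^p_{I_s(k)\setminus I_{s-1}(k)}$. Then there are null solutions $w^k$ on $I_s(k)$ that have the same boundary values as the restrictions of $\xi^k$ to $I_s(k)$ and satisfy
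\[
\bigl(\avg\|w^k\|^p\bigr)^{1/p}\le Km_s^{1/p}+h,\qquad\avg\|w^k\|_{I_{s-1}(k)}\le h .
\]
\end{lem}

Put $\tau=(\varepsilon/K)^p$ and $b=\lceil(2rK/(\varepsilon\tau))^{1/\kappa}\rceil$, so that $h\le\varepsilon\tau$. The number $S$ is chosen below.

Let $U_k$ be the maximum of $\lambda_k$ over the null solutions on $W$ of norm at most one. If $U_k\ge\varepsilon$, let $\xi^k$ be a maximizer; it has norm one. Otherwise let $\xi^k=0$. Put
\[
a_s=\avg\|\xi^k\|^p_{W\setminus I_s(k)},\qquad\text{so that}\quad a_0\le1,\quad a_S=0,\quad m_s=a_{s-1}-a_s .
\]
For a given $s$ take $w^k$ from Lemma~\ref{l4}, and let $\zeta^k=\xi^k|_{I_s(k)}-w^k$. The boundary value of $\zeta^k$ vanishes. So $\zeta^k$ extends by zero to a null solution on $W$, and also on $\{0,\dots,N\}$.

\emph{Step 1: some level has $m_s\le\tau$.} Suppose that $m_s>\tau$ for all $s$. Fix $s$ and a $k$ with $U_k\ge\varepsilon$. Write $J=I_{s-1}(k)$ and $\delta_k=\|w^k\|_J$. By the definition of $U_k$,
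\[
U_k-\delta_k\le\lambda_k(\zeta^k)\le U_k\|\zeta^k\| ,
\]
and hence $\|\zeta^k\|^p\ge1-p\delta_k/\varepsilon$. On the other hand, splitting $I_s(k)$ into $J$ and its complement gives
\[
\|\zeta^k\|^p\le(\|\xi^k\|_J+\delta_k)^p+2^{p-1}\bigl(\|\xi^k\|^p_{I_s(k)\setminus J}+\|w^k\|^p\bigr).
\]
We have $(t+\delta)^p\le t^p+p2^{p-1}(\delta+\delta^p)$ for $0\le t\le1$ and $\delta\ge0$. Also $\delta_k\le\|w^k\|$ and $1-\|\xi^k\|_J^p=\|\xi^k\|^p_{W\setminus J}$. Therefore
\[
\|\xi^k\|^p_{W\setminus J}\le D_0\bigl(\delta_k/\varepsilon+\|\xi^k\|^p_{I_s(k)\setminus J}+\|w^k\|^p\bigr),
\]
where $D_0$ depends only on $p$. This inequality holds trivially when $\xi^k=0$.

Average it over $k$ and apply Lemma~\ref{l4}. Since $h/\varepsilon\le\tau<m_s$ and $h\le\varepsilon<Km_s^{1/p}$, we obtain $a_{s-1}\le DK^pm_s$ with $D=D(p)\ge1$. Thus
\[
a_s\le\Bigl(1-\frac1{DK^p}\Bigr)a_{s-1}\qquad\text{for all }s .
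\]
Choose $S=1+\lceil DK^p\ln(1/\tau)\rceil$. Then $m_S=a_{S-1}\le\tau$, a contradiction.

\emph{Step 2: the loss on $W$ is small.} Take a level with $m_s\le\tau$. By Lemma~\ref{l4}, $\avg\|w^k\|\le2\varepsilon$. If $U_k\ge\varepsilon$, Lemma~\ref{l1} gives
\[
U_k-\|w^k\|\le\lambda_k(\zeta^k)\le\sigma(k|N)(1+\|w^k\|),
\]
so $U_k-\sigma(k|N)\le2\|w^k\|$. For the other $k$ this difference is less than $\varepsilon$.

Let $d=b^S-1$. For $k\in W$, every null solution on $\{0,\dots,\min(k+d,N)\}$ restricts to one on $W$. Hence $\sigma(k|k+d)\le U_k$, and
\[
\avg\Delta(k|k+d)\le2\avg\bigl(U_k-\sigma(k|N)\bigr)\le10\varepsilon .
\]

Cut $\{0,\dots,N\}$ into consecutive intervals of length $b^S$ and a shorter final piece. On the final piece $k+d\ge N$, so there is no loss. It follows that $\Lambda_p(r,b^S-1)\le10\varepsilon$.

Up to factors depending on $p$, both $\ln b$ and $\ln(1/\tau)$ are at most $\ln(2r/\varepsilon)$. Moreover $K^p=(2r)^{|p-2|/2}$. Replacing $\varepsilon$ by $\varepsilon/10$ completes the proof.
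\end{proof}

\begin{proof}[Proof of Lemma~\ref{l1}.]
Take two solutions that are compatible with the same observations. Half of their difference is a null solution of norm at most one. So the half-length of the a-posteriori interval never exceeds the stated maximum. For $y=0$ the interval is symmetric about zero, and its right end is that maximum.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l2}.]
Let $Ov$ and $Zv$ be the noisy and the exact readouts up to time $T$. The components of the disturbances other than the first do not affect the state. So Lemma~\ref{l1} gives
\[
\sigma(k|T)=\max\{v_k:\|(v/M,\,Ov,\,MZv)\|_p\le1\}.
\]
Recall that $\|v\|_p\le\|Ov\|_p$. A maximizer for $\sigma_0(k|T)$, divided by $1+1/M$, is therefore admissible here. Conversely, the maximizers for $\sigma(k|T)$ are bounded, and each of their limit points as $M\to\infty$ satisfies $\|Ov\|_p\le1$ and $Zv=0$. This proves the convergence.

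For fixed $M$ and $F_k=E$, a null solution is a linear function of the disturbances, with coefficients that are continuous in the $B_k$. Hence $\sigma(k|T)$, the maximum of $\lambda_k(\xi)/\|\xi\|$ over disturbances of unit norm, is continuous in the $B_k$. Perturb these square matrices slightly to make them invertible, and multiply \eqref{eq:sys} by $B_{k-1}^{-1}$. This gives the required form and does not change the ranks of the $C_k$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l3}.]
Let $t$ be the least integer with $(3^t-1)/2\ge b$, and let $\Omega=\mathbb F_3^t$. Then $|\Omega|\le6b-3\le9(b-1)$. Choose $b$ nonzero linear forms on $\Omega$, no two of them proportional. Put $\pi_i=2$ where the $i$-th form vanishes and $\pi_i=-1$ elsewhere. The functions $\pi_i$ have mean zero, are pairwise independent, and have a common distribution that does not depend on $b$.

The derivative of $|\pi_i+c|_\Omega^p$ at $c=0$ equals $p(2^{p-1}-2)/3$. This is nonzero because $p\ne2$. So there is $c=c(p)$ with $|\pi_i+c|_\Omega<|\pi_i|_\Omega$. Put
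\[
\chi_i=\frac{\pi_i+c}{|\pi_i+c|_\Omega},
\]
and let $\mu$ be the common mean of these functions. Then $|\mu|\le1$ and $|\chi_i-\mu|_\Omega=1+2\eta$, where $\eta\in(0,1/2]$ depends only on $p$.

By pairwise independence, the conditional expectation of $\sum_i\alpha_i\chi_i$ given $\chi_j$ is $\alpha_j(\chi_j-\mu)+\mu\sum_i\alpha_i$. Conditional expectation does not increase the $L_p$ norm. Hence, if $|\sum_i\alpha_i|\le\eta|\alpha_j|$,
\[
\Bigl|\sum_i\alpha_i\chi_i\Bigr|_\Omega\ge(1+2\eta)|\alpha_j|-\Bigl|\sum_i\alpha_i\Bigr|\ge(1+\eta)|\alpha_j| .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l4}.]
We use two standard results. By Lewis~\cite{lewis}, every $\nu$-dimensional subspace of an $L_p$ space, $1<p<\infty$, is the range of a projection of norm at most $\nu^{|1/2-1/p|}$. By Auerbach's lemma, every finite-dimensional normed space has a basis of unit vectors whose coordinate functionals have norm one.

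Fix a block $I$ of level $s$, and let $J$ run over its $b$ children. For $i\in I$ let $\theta^i$ be the boundary value of $\xi^i|_I$. The coordinates of the map $i\mapsto\theta^i$ span a subspace of $\ell_p(I)$ of dimension at most $2r$. Let $P=(P_{ki})$ be a projection onto it with $\|P\|\le K$. An Auerbach basis of this subspace gives a representation with at most $2r$ terms,
\[
P_{ki}=\sum_l\alpha_l(k)\beta_l(i),\qquad\|\alpha_l\|_p=1,\quad\|\beta_l\|_{p'}\le K .
\]
For $k\in I$ put $w^k=\sum_{i\in I}P_{ki}\,\xi^i|_I$. Its boundary value is $\sum_iP_{ki}\theta^i=\theta^k$, as required.

\emph{First estimate.} Write $\xi^i|_I=\xi^i_{\rm near}+\xi^i_{\rm far}$, where $\xi^i_{\rm near}$ is the part on $I_{s-1}(i)$. Applying $P$ to each scalar component separately gives
\begin{equation}\label{eq:far}
\sum_{k\in I}\Bigl\|\sum_iP_{ki}\xi^i_{\rm far}\Bigr\|^p\le K^p\sum_{i\in I}\|\xi^i_{\rm far}\|^p .
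\end{equation}
Let $z_l=\sum_i\beta_l(i)\xi^i_{\rm near}$. Only the indices $i\in J$ contribute on a child $J$, so
\[
\|z_l\|_J\le\sum_{i\in J}|\beta_l(i)|\le|J|^{1/p}\,\|\beta_l|_J\|_{p'} .
\]
Comparing the $\ell_p$ and $\ell_{p'}$ norms on the $b$ children, we get
\[
\|z_l\|\le K|J|^{1/p}b^{(1/p-1/p')_+}=K|I|^{1/p}b^{-\kappa}.
\]
Consequently
\begin{equation}\label{eq:near}
\sum_{k\in I}\Bigl\|\sum_iP_{ki}\xi^i_{\rm near}\Bigr\|^p=\sum_{k\in I}\Bigl\|\sum_l\alpha_l(k)z_l\Bigr\|^p\le\Bigl(\sum_l\|z_l\|\Bigr)^p\le h^p|I| .
\end{equation}
Sum \eqref{eq:far} and \eqref{eq:near} over the blocks $I$ and apply Minkowski's inequality. This proves the first estimate.

\emph{Second estimate.} Write $w^k=\sum_l\alpha_l(k)Y_l$ with $Y_l=\sum_i\beta_l(i)\xi^i|_I$. Then $\|Y_l\|\le\|\beta_l\|_1\le K|I|^{1/p}$. H\"older's inequality, first within each child and then over the children, gives
\[
\sum_J\sum_{k\in J}|\alpha_l(k)|\,\|Y_l\|_J
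\le|J|^{1/p'}\sum_J\|\alpha_l|_J\|_p\,\|Y_l\|_J
\le|J|^{1/p'}b^{(1/p'-1/p)_+}\|Y_l\|\le K|I|b^{-\kappa}.
\]
Summing over $l$ and over the blocks $I$ proves the second estimate.
\end{proof}

\end{document}
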